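# Minimum $L_k$ path partitioning—How many prefix sums must be read?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of $n$ positive reals, given by its prefix sums, is to be cut into $p$ consecutive pieces whose sums are closest to a target in the $L_k$ norm. For every fixed real $k\ge1$ we find an exact optimum in $2^{O(p)}\log n$ time on a real RAM. For $p\ge4$ and $n\ge4^p$, we show that a deterministic algorithm can improve only the constant in the exponent, and that the deterministic complexity for $k=1$ is $\Theta(2^{p/2}\log n)$. In contrast, $O(p^4\log^2 n)$ time suffices for $k=\infty$, while for $0<k<1$ a deterministic algorithm needs $\Omega(n)$ time even when $p=3$.

*Keywords:* Partition; Sublinear algorithms; Convexity; Majorization; Lower bounds

## 1. Introduction

Let $x_1,\ldots,x_n$ be positive reals, put $X_0=0$ and $X_i=x_1+\cdots+x_i$, and let $X=\{X_0,\ldots,X_n\}$. For $2\le p\le n$, a *$p$-partition* is a sequence $0=y_0<y_1<\cdots<y_p=X_n$ of points of $X$, called *cuts*. Its $j$th piece has *weight* $y_j-y_{j-1}$. Given reals $k>0$ and $\mu$, its $L_k$ cost is $\sum_j|y_j-y_{j-1}-\mu|^k$, and its $L_\infty$ cost is $\max_j|y_j-y_{j-1}-\mu|$. The usual target is the mean weight $\mu=X_n/p$. Following [7], we allow any real $\mu$.

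Finding a cheapest partition is the *minimum $L_k$ path partitioning problem*. It arises when the $n$ gray levels of an image are merged into $p$ levels of nearly equal frequency [7,10], in which case $X$ is the cumulative histogram. Prefix sums are also the natural input when many stretches of one sequence must be partitioned, since a single pass prepares all of them.

An $O(pn)$ bound was obtained for $k=1$ in [3,15], and Ho, Tamir and Wu [7] extended it to every real $k\ge1$ through the Monge property. That property also permits the use of algorithms for shortest paths with a prescribed number of links [1,17]. The most recent, by Chi and Lian [2], takes $O(n\log(\min\{p-1,n-p\}+2))$ time. For $k=\infty$ and the mean target, an $O(pn\log p)$ algorithm appears in [9].

All these bounds are at least linear in $n$. However, it is remarked in [7] that the minmax model ($k=\infty$, $\mu=0$) can be solved from the prefix sums in $O(p^2\log^2n)$ time by the method of [14]. We ask whether sublinear time is also possible for finite $k$. The closest results we know do not compute an exact optimum. They are polylogarithmic approximation schemes for segmentation with monotone costs [6,18], and algorithms that find contiguous allocations, envy-free up to one item, with logarithmically many queries [16].

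The Monge property alone cannot give a positive answer. Any cost that depends only on the right end of a piece is Monge, so even $p=2$ contains the search for the minimum of an unsorted array. Convexity in a fixed dimension is not enough either, since minimizing $|u-v|$ over two sorted arrays takes linear time. Similarly, Doignon's Helly-type theorem for the integer lattice [5] does not extend to products of arbitrary discrete sets [4].

In this note we answer the question as follows. The upper bounds hold for any $\mu$. The lower bounds concern deterministic algorithms and hold for $\mu=X_n/p$.

| Exponent | Time, given the prefix sums | Prefix sums that must be read |
|---|---|---|
| $0<k<1$ | | $\Omega(n)$, for $p=3$ |
| $k=1$ | $O(2^{p/2}\log n)$ | $\Omega(2^{p/2}\log n)$, for $p\ge4$, $n\ge4^p$ |
| fixed $1<k<\infty$ | $2^{O(p)}\log n$ | $\Omega(2^p\log n)$, for $p\ge4$, $n\ge4^p$ |
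| $k=\infty$ | $O(p^4\log^2n)$ | |

Arithmetic, comparisons and evaluations of $|t|^k$ take constant time, and a partition is reported by the indices of its cuts. For fixed real $k\ge1$, our algorithms are sublinear when $p\le c_k\log n$, for some $c_k>0$. In this range they take $O(n)$ time even if the prefix sums must first be computed. We also show that no deterministic algorithm is sublinear when $2\log_2n\le p\le n/2$. The constants for $k>1$ are large, and we do not improve on [2] for large $p$.

The last section treats $0<k<1$ and $k=\infty$. It also gives a single list of partitions, of length bounded in terms of $p$ alone, that contains an optimum for every Schur-convex objective.

## 2. The $L_1$ path partitioning problem

The *neighbors* of a real $t$ are the largest point of $X$ that is at most $t$ and the smallest one that is at least $t$, when they exist. One binary search finds both. Our algorithm for $k=1$ combines two familiar devices, the lazy moves used in server problems [11] and meeting in the middle [8]. It will be a subroutine in the next section.

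If $\mu\le0$, all partitions have the same cost, so let $\mu>0$. A *walk* is any sequence $y_0=0,y_1,\ldots,y_p=X_n$ of points of $X$, not necessarily increasing. Writing $t^+=\max\{t,0\}$, its cost is

$$\sum_j|y_j-y_{j-1}-\mu|=2\sum_j(y_j-y_{j-1}-\mu)^+-(X_n-p\mu).\tag{1}$$

Replacing each $y_j$ by $\max_{i\le j}y_i$ increases no term on the right of (1). The last sum also does not increase when an empty piece is deleted and another piece is split. Hence any walk can be turned into a partition of no greater cost in $O(p\log n)$ time, and it suffices to find a cheapest walk.

Take a cheapest walk and let $h=\lfloor p/2\rfloor$. For $j=1,\ldots,h$ in turn, move $y_j$ to the neighbor of $y_{j-1}+\mu$ that lies on the same side as $y_j$. The $j$th term of the cost falls by the distance moved, and the next term rises by at most that distance. In the same way, for $j=p-1,\ldots,h+1$, move $y_j$ to a neighbor of $y_{j+1}-\mu$. The walk remains optimal. Thus we need only consider at most $2^{p/2}$ prefixes $(y_0,\ldots,y_h)$ and at most $2^{p/2}$ suffixes $(y_{h+1},\ldots,y_p)$. They are generated by $O(2^{p/2})$ binary searches.

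Let $F(u)$ be the least cost of a generated prefix ending at $u$, and $G(v)$ that of a generated suffix starting at $v$. Store these values in two search trees, each with at most $n+1$ keys. It remains to minimize $F(u)+|v-u-\mu|+G(v)$. One sweep through the sorted keys, maintaining the minimum of $F(u)-u$, handles the pairs with $u+\mu\le v$. A symmetric sweep handles the others.

**Theorem 1.** *For any real $\mu$, a $p$-partition of minimum $L_1$ cost can be found from the prefix sums in $O(2^{p/2}\log n)$ time.*

## 3. The regularity property of the $L_k$ path partitioning problem, $k>1$

For $k>1$ the lazy moves may increase the cost. We show instead that *some* cut of an optimal partition belongs to a small set of candidates. Guessing this cut splits the problem in two. The number of candidates will be polynomial in the number of pieces on the *shorter* side of the cut, and this keeps the recursion singly exponential.

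A *segment* is a triple $(a,b,q)$, where $a,b\in X$, $q\ge1$, and $[a,b]$ contains at least $q+1$ points of $X$. Its partitions are the sequences $a=y_0<\cdots<y_q=b$ in $X$. Let $m=(b-a)/q$, and let $t_j=a+jm$ be the ideal position of the $j$th cut. For a partition $y$ of the segment define

$$e_j=y_j-t_j,\qquad d_j=y_j-y_{j-1}-m,\qquad \kappa_j=y_{j+1}-2y_j+y_{j-1}.$$

Then $d_j=e_j-e_{j-1}$, $\kappa_j=d_{j+1}-d_j$ and $\sum_jd_j=0$. Put $V(y)=\sum_j|d_j|$, and let $V^*$ be the minimum of $V$ over the partitions of the segment. By Theorem 1, $V^*$ can be computed in $O(2^{q/2}\log n)$ time.

**Definition 1.** Let $\lambda\ge1$. A partition $y$ of a segment is *$\lambda$-regular* if

(i) for $0<j<q$, no point of $X$ lies strictly between $y_j$ and $y_j+\kappa_j$;

(ii) for $0\le i<i'\le q$, the partition $(y_i,\ldots,y_{i'})$ satisfies $\max_j|d_j|\le\lambda V^*$, where $d_j$ and $V^*$ refer to the segment $(y_i,y_{i'},i'-i)$.

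The restriction of a $\lambda$-regular partition to consecutive pieces is again $\lambda$-regular.

**Lemma 2.** *For every real $k>1$ there is a constant $\lambda_k$ such that, for any $\mu$, every partition of minimum $L_k$ cost is $\lambda_k$-regular.*

**Proof.** The point $y_j+\kappa_j$ is the reflection of $y_j$ in the midpoint of $y_{j-1}$ and $y_{j+1}$. Moving the cut to a point strictly between $y_j$ and its reflection brings the two adjacent weights strictly closer and preserves their sum. This lowers the cost, so (i) holds.

For (ii), define

$$\lambda_k=\sup_{t\ne0}\frac{|1-t|^k-1+kt}{|1+t|^k-1-kt}.$$

The ratio is continuous for $t\ne0$, and it tends to 1 as $t\to0$ and as $|t|\to\infty$. Hence $1\le\lambda_k<\infty$.

Consider the restriction of an optimal partition to $q$ consecutive pieces. It is optimal for its own segment. Put $u=m-\mu$ and

$$B(d)=|u+d|^k-|u|^k-k\operatorname{sgn}(u)|u|^{k-1}d.$$

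The cost of a partition of the segment is $q|u|^k+\sum_jB(d_j)$. The function $B$ is convex, vanishes at 0 and is positive elsewhere. Moreover, $B(-d)\le\lambda_kB(d)$ for all $d$. This is clear for $u=0$, and otherwise follows by taking $t=d/u$.

If $V^*=0$, optimality forces all $d_j=0$. Otherwise let $v=V^*/2$. In a partition attaining $V^*$, the positive $d_j$ sum to $v$ and the negative ones to $-v$. Since $B(cd)\le cB(d)$ for $0\le c\le1$, this partition has $\sum_jB(d_j)\le B(v)+B(-v)$. On the other hand, if $|d|>\lambda_kV^*$, then

$$B(d)>2\lambda_kB(\operatorname{sgn}(d)\,v)\ge B(v)+B(-v).$$

No such $d$ can therefore occur in an optimal partition. $\square$

For $0<j<q$ let $\ell_j=\min\{j,q-j\}$, and note that $\sum_j\ell_j^{-2}\le\pi^2/3<4$. Put $\Lambda=\log_2(2\lambda)$.

**Lemma 3.** *Consider a segment with $V^*>0$. There are sets $Z_1,\ldots,Z_{q-1}\subseteq X$, with $|Z_j|\le330\Lambda\ell_j^4$, such that every $\lambda$-regular partition has $y_j\in Z_j$ for some $j$. Given $V^*$, the set $Z_j$ can be computed in $O(\Lambda\ell_j^4\log n)$ time.*

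**Proof.** Let $y$ be $\lambda$-regular, and put $D=\max_i\ell_i^3|\kappa_i|$. Consider the tent functions

$$g_i(j)=\min\{i,j\}\,(q-\max\{i,j\})/q.$$

We have $e_j=-\sum_i\kappa_ig_i(j)$, because both sides vanish at $j=0,q$ and have the same second differences. The total variation of $g_i$ is $2i(q-i)/q\le2\ell_i$. Consequently

$$V^*\le V(y)\le2\sum_i\ell_i|\kappa_i|\le2D\sum_i\ell_i^{-2}\le8D.\tag{2}$$

Now choose $j$ with $\ell_j^3|\kappa_j|=D$, and write $\ell=\ell_j$. Since $e_0=e_q=0$, we have $|e_j|\le V(y)/2$. By (2) and condition (ii),

$$|e_j|\le4\ell^3|\kappa_j|,\qquad \frac{V^*}{8\ell^3}\le|\kappa_j|\le2\lambda V^*.$$

Put $\delta_s=2^sV^*/(16\ell^3)$. For some integer $s$ with $0\le s\le\log_2(16\lambda\ell^3)$ we have $2\delta_s\le|\kappa_j|<4\delta_s$, and therefore $|e_j|<16\ell^3\delta_s$.

The open interval between $y_j$ and $y_j+\kappa_j$ has length at least $2\delta_s$. It thus contains a point $t_j+i\delta_s$, with $i$ an integer, at distance at most $\delta_s$ from $y_j$. The bound on $|e_j|$ gives $|i|\le16\ell^3$. By condition (i), the interval contains no point of $X$, so $y_j$ is a neighbor of $t_j+i\delta_s$.

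For each $j$ we may therefore let $Z_j$ consist of the neighbors of all points $t_j+i\delta_s$, with $\ell=\ell_j$ and with $i,s$ in the stated ranges. The number of these points is at most

$$(32\ell^3+1)(5+\log_2\lambda+3\log_2\ell)\le33\ell^3\cdot5\Lambda\ell,$$

and each has at most two neighbors. $\square$

**Lemma 4.** *Let $\lambda\ge1$ and $\beta=10^5\log_2(2\lambda)$. A list of at most $\beta^{p-1}$ partitions, containing every $\lambda$-regular $p$-partition, can be computed from the prefix sums in $O(\beta^p\log n)$ time.*

**Proof.** Given a segment $(a,b,q)$, compute $V^*$. If $V^*=0$, which includes the case $q=1$, return $(t_0,\ldots,t_q)$. By (ii), no other partition is $\lambda$-regular.

Otherwise compute the sets of Lemma 3. For every $j$ and every $z\in Z_j$ such that $(a,z,j)$ and $(z,b,q-j)$ are segments, process these two segments recursively. Return all concatenations of a partition from the first list with one from the second. Since regularity passes to restrictions, induction shows that every $\lambda$-regular partition is returned.

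We claim that the list has length at most $\beta^{q-1}q^{-6}$. This number is at least 1, because $q\le2^{q-1}$. In the recursive case, induction and the inequality $j(q-j)\ge\ell_jq/2$ bound the length by

$$\sum_{j=1}^{q-1}330\Lambda\ell_j^4\,\frac{\beta^{q-2}}{j^6(q-j)^6}\le330\cdot64\,\Lambda\,\frac{\beta^{q-2}}{q^6}\sum_j\ell_j^{-2}\le\frac{\beta^{q-1}}{q^6}.$$

Outside the recursive calls, the work consists of computing $V^*$, building the sets $Z_j$ and writing the list. It is at most $\frac12K\beta^q\log n$ for an absolute constant $K$. Assume inductively that a segment with $j<q$ pieces takes time at most $K\beta^j\log n$. Since $\ell^4\le16^{\ell-1}$, the recursive calls take at most $K\log n$ times

$$\sum_j330\Lambda\ell_j^4\cdot2\beta^{q-\ell_j}\le1320\Lambda\beta^q\sum_{\ell\ge1}\ell^4\beta^{-\ell}\le\frac{2640\Lambda}{\beta}\,\beta^q<\frac12\beta^q.$$

The total is at most $K\beta^q\log n$. Finally, apply the procedure to $(0,X_n,p)$. $\square$

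We now take $\lambda=\lambda_k$ and evaluate each of the at most $\beta^{p-1}p^{-6}$ listed partitions in $O(p)$ time.

**Theorem 5.** *For every fixed real $k>1$ there is a constant $\beta_k$ such that, for any real $\mu$, at most $\beta_k^{p-1}$ of the $p$-partitions have minimum $L_k$ cost. All of them can be found from the prefix sums in $O(\beta_k^p\log n)$ time.*

## 4. Lower bounds for the $L_k$ path partitioning problem, $k\ge1$

Our instances are built from nonempty finite sets $A_1,\ldots,A_{p-1}\subset[-R,R]$, called *layers*. Put $A_0=A_p=\{0\}$ and

$$X=\bigcup_{j=0}^p(jM+A_j),$$

where $M$ is large. Then $n=\sum_{j=1}^p|A_j|$, and the mean weight is $\mu=M$.

A partition with $y_j\in jM+A_j$ for all $j$ costs at most $p(2R)^k$. Any other partition has a piece whose weight differs from $M$ by at least $M-2R$. Fix $M$ large enough in terms of $R$, $p$ and $k$. For any $k>0$, the optimal partitions then correspond to the choices $e_j\in A_j$ that minimize

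$$\sum_{j=1}^p|e_j-e_{j-1}|^k.\tag{3}$$

**Lemma 6.** *Fix all layers except $A_j$. Let $I_1,\ldots,I_N\subset[-R,R]$ be disjoint open intervals, and let $c_i\in I_i$. Suppose that whenever $A_j$ contains exactly one of the $c_i$, every minimizer of (3) has $e_j$ equal to that point. If the prescribed size of $A_j$ is at least $rN$, for an integer $r\ge1$, then every deterministic algorithm reads at least $(N-1)\log_2(r+1)$ prefix sums on some input.*

**Proof.** We use the usual adversary for binary search in each interval. Divide the indices of layer $j$ into consecutive blocks, one for each $I_i$ in their order on the line, with at least $r$ indices per block. Give every index in block $i$ a *low* value in $I_i$ below $c_i$ and a *high* value in $I_i$ above $c_i$. Let both values increase with the index.

Initially all these indices are undecided. When an undecided index is read, the adversary declares it low together with the undecided indices before it in its block, or high together with those after it. It takes the option that leaves more indices undecided. Of $u$ undecided indices at least $\lfloor u/2\rfloor$ remain, so deciding a whole block requires at least $\log_2(r+1)$ reads.

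After fewer than $(N-1)\log_2(r+1)$ reads, two blocks still have undecided indices. For either block $i$, the answers extend to an input that contains $c_i$ and no other $c_{i'}$. These two inputs require the $j$th cut to be in different blocks, so the algorithm fails on one of them. $\square$

Our first construction works for every $k>0$. Let $h\ge0$ be an integer with $2h+2\le p$, and let $P_j$ be the set of the $2^j$ sums $\sum_{i=1}^j\pm3^{-i}$, with $P_0=\{0\}$. Put $A_j=A_{2h+2-j}=P_j$ for $0\le j\le h$, and $A_j=\{0\}$ for $j>2h+2$. The layer $A_{h+1}$ is left free.

Points of $P_{j-1}$ are multiples of $3^{1-j}$, so each is at distance at least $3^{-j}$ from $P_j$. Hence (3) is at least

$$2\sum_{j=1}^h3^{-jk}+|e_{h+1}-e_h|^k.$$

If $A_{h+1}$ contains a point $c\in P_h$, the value $2\sum_{j=1}^h3^{-jk}$ is attained by following the partial sums of $c$ out and back. Every minimizer then has $e_{h+1}=e_h\in P_h$. Thus Lemma 6 applies with $N=2^h$, using small intervals around the points of $P_h$. The fixed layers contribute at most $4N+p$ to $n$.

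For $k>1$, strict convexity lets us double the number of minimizers at every layer. For a prefix $e=(e_0,\ldots,e_j)$ with $e_0=0$ and $j<p$, define

$$\Psi(e)=\sum_{i=1}^j|e_i-e_{i-1}|^k+(p-j)\left|\frac{e_j}{p-j}\right|^k.$$

When $j=p-1$, this equals (3). When $j\le p-2$, the function $x\mapsto\Psi(e,x)$ is strictly convex and tends to infinity with $|x|$. Its minimum is $\Psi(e)$, attained at $c(e)=e_j(p-j-1)/(p-j)$.

We construct layers with $|A_j|=2^j$ such that $\Psi$ attains its minimum $\psi_j$ over $A_0\times\cdots\times A_j$ at exactly $2^j$ prefixes, whose last entries are distinct. This holds for $j=0$. Suppose that it holds for some $j\le p-2$. The points $c(e)$ of the minimizing prefixes are distinct. For sufficiently small $\eta>0$, their intervals

$$I(e)=\{x:\Psi(e,x)<\psi_j+\eta\}$$

have disjoint closures, and every other prefix has $\Psi>\psi_j+\eta$. Let $A_{j+1}$ consist of the endpoints of these intervals. The new minimum is $\psi_j+\eta$. It is attained exactly when a minimizing prefix $e$ is extended by an endpoint of $I(e)$, which completes the induction. In particular, there can be $2^{p-1}$ optimal partitions.

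Now stop the construction at $j=p-2$ and leave $A_{p-1}$ free. Every choice costs at least $\psi_{p-2}$, with equality exactly when a minimizing prefix $e$ is followed by $c(e)$. Lemma 6 therefore applies to the intervals $I(e)$ and the points $c(e)$, with $N=2^{p-2}$. The fixed layers contribute $2N-1$ to $n$.

**Theorem 7.** *Let $k\ge1$ be real and let $\mu=X_n/p$. In the worst case, a deterministic algorithm for the minimum $L_k$ path partitioning problem reads*

(a) *$\Omega(2^{p/2}\log n)$ prefix sums if $p\ge4$ and $n\ge4^p$;*

(b) *$\Omega(2^p\log n)$ prefix sums if, in addition, $k>1$;*

(c) *$\Omega(n)$ prefix sums if $2\log_2n\le p\le n/2$.*

**Proof.** For (a), use the first construction with $h=\lfloor p/2\rfloor-1$. For (b), use the second. In both cases $2\le N\le\sqrt n/4$, and we may take $r=\lfloor(n-4N-p)/N\rfloor\ge\sqrt n$ in Lemma 6.

For (c), assume $n\ge10$ and use the first construction, with $N=2^h$ the largest power of two not exceeding $n/10$. Then $2h+2\le p$ and $n-4N-p\ge N$. Lemma 6 with $r=1$ gives at least $n/20-1$ reads. $\square$

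Thus Theorem 1 is optimal up to a constant factor in the range of (a). For $k>1$ we have not determined the best base of the exponential. For $k=2$, where $\lambda_2=1$, our proofs place it between 2 and $10^5$.

## 5. Related models

We close with three other objectives.

First let $0<k<1$ and $p=3$. Put $N=\lfloor(n-1)/2\rfloor$, and use the layers

$$A_1=\{1+2i\varepsilon:1\le i\le n-1-N\},\qquad A_2=\{1+(2i+1)\varepsilon:1\le i\le N\}.$$

For $1\le i\le N$, obtain input $i$ by lowering the $i$th point of $A_2$ by $\varepsilon$. In this input, the choice $e_1=e_2=1+2i\varepsilon$ costs at most $2+2n\varepsilon$. Every other choice costs at least $2+\varepsilon^k$, which is larger when $\varepsilon$ is small. The $N$ inputs therefore have distinct unique optima. An algorithm that is answered from the unchanged layers must read $N-1$ points of $A_2$ to exclude all but one of these inputs.

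**Theorem 8.** *For $0<k<1$, $p=3$ and $\mu=X_n/3$, every deterministic algorithm for the minimum $L_k$ path partitioning problem reads $\Omega(n)$ prefix sums in the worst case.*

Next let $k=\infty$. For $\theta\ge0$, put $\theta^-=\max\{0,\mu-\theta\}$ and $\theta^+=\mu+\theta$. The optimal cost is at most $\theta$ if and only if some walk has all its steps in $J=[\theta^-,\theta^+]$. Indeed, empty pieces can occur only when $\theta^-=0$, and they can then be removed by splitting other pieces. Assume that $w=\theta^+-\theta^-\ge0$, since otherwise there is no such walk. Define

$$W_1=J,\qquad W_{j+1}=(X\cap W_j)+J.$$

The required walk exists exactly when $X_n\in W_p$.

The set $W_j$ is a finite union of closed intervals of length $w$ inside $[j\theta^-,j\theta^+]$, so it has at most $j$ components. Cutting it at the points $j\theta^-+iw$, $0<i<j$, gives at most $2j$ closed intervals of length at most $w$. In each interval only the first and last points of $X$ matter, because their translates of $J$ cover those of all points in between. Hence $W_{j+1}$ is obtained by $O(j)$ binary searches and a linear merge. The test takes $O(p^2\log n)$ time, and a walk can be traced back through the retained points.

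The parameter $\theta$ enters only through sign tests of affine functions. For a monotone test of this kind with running time $T$, Megiddo's parametric search [13] finds the least feasible parameter in $O(T^2)$ time.

**Theorem 9.** *For any real $\mu$, a $p$-partition of minimum $L_\infty$ cost can be found from the prefix sums in $O(p^4\log^2n)$ time.*

Finally, Lemma 4 can serve many objectives at once. A vector $u$ is *majorized* by a vector $v$ of the same length and sum if, for each $h$, the sum of the $h$ largest entries of $u$ is at most that of $v$. The relation is *strict* if $u$ is not a rearrangement of $v$. Both relations are preserved when the same entries are appended to $u$ and $v$. A function is *Schur-convex* if it is nondecreasing under majorization (see [12]). Examples are the $L_k$ costs for $1\le k\le\infty$, and the difference between the largest and smallest weights, which is the objective of the most uniform path partitioning problem [10].

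Call a $p$-partition *undominated* if its weight vector strictly majorizes that of no other $p$-partition. Every Schur-convex objective has an undominated minimizer.

We claim that an undominated partition is $p$-regular. Condition (i) follows from the move used in Lemma 2. Suppose that (ii) fails on a restriction $y$ with $q\le p$ pieces. Let $s_h$ be the sum of the $h$ largest $d_j$. The sequence $s_h$ is concave, it vanishes at $h=0,q$, and its maximum is $V(y)/2\ge\max_j|d_j|>pV^*$. Therefore

$$s_h\ge\frac{V(y)}{2q}>V^*\qquad(0<h<q).$$

For a partition attaining $V^*$, the corresponding sums are at most $V^*/2$. Substituting it for $y$ gives a strictly majorized weight vector, a contradiction. Lemma 4 now applies with $\lambda=p$.

**Theorem 10.** *Let $\beta=10^5\log_2(2p)$. Regardless of $n$, there are at most $\beta^{p-1}$ undominated $p$-partitions. A list of at most $\beta^{p-1}$ partitions containing all of them, and hence a minimizer of every Schur-convex function of the weights, can be computed from the prefix sums in $O(\beta^p\log n)$ time.*

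Minimizers of the $L_2$ cost are undominated, so Section 4 gives instances with at least $2^{p-1}$ undominated partitions. We leave open whether the upper bound in Theorem 10 can be reduced to $2^{O(p)}$.
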